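# Strongest Descriptions of Equilibrium Constraints in Finite-Dimensional Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multiobjective problems constrained by a generalized equation

$$0\in G(x,y)+Q(x,y)$$

with two set-valued terms, Bao, Gupta, and Mordukhovich obtained coderivative conditions that an optimal solution must satisfy at every intermediate point $w\in G(x,y)\cap(-Q(x,y))$. These conditions depend on the pair $(G,Q)$ chosen to describe the solution set $\Gamma$. We determine, in finite dimensions, how strong this choice can make them. Every closed set $\Gamma$ has a description with one scalar intermediate variable that rejects every point rejected by any other closed-graph description, whatever the upper-level data. If $\Gamma$ is the whole feasible set, the objectives are smooth, and the ordering cone is convex with nonempty interior, then the rejected points are exactly the initial points of Lipschitzian feasible descent arcs. In the same setting, a closed semialgebraic set $\Gamma$ of dimension $m\ge2$ has a semialgebraic description with $m-1$ intermediate variables whose conditions are equivalent to B-stationarity at every feasible point. The number $m-1$ cannot be lowered in general, even for a single linear objective.

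**Key Words:** Variational analysis, multiobjective optimization, equilibrium constraints, coderivatives, implicit variables, M-stationarity, B-stationarity, semialgebraic sets.

## 1 Introduction

The subject of this paper is the strength of necessary optimality conditions for *multiobjective optimization problems with equilibrium constraints* (MOECs). All spaces are finite-dimensional, and $t=(x,y)\in\mathbb R^d$ collects the parameter $x$ and the lower-level decision $y$. The problems have the form

$$
\begin{aligned}
&\text{minimize}&& f(t)\\
&\text{subject to}&&\varphi_i(t)\le0,\quad i=1,\dots,p,\\
&&&\varphi_i(t)=0,\quad i=p+1,\dots,p+q,\\
&&&t\in\Omega,\quad t\in\Gamma .
\end{aligned}\tag{1}
$$

Here $f:\mathbb R^d\to\mathbb R^k$ is continuous and is minimized with respect to a closed ordering set $\Theta\ni0$. The functions $\varphi_i$ are lower semicontinuous for $i\le p$ and continuous for $i>p$, and $\Omega$ is closed. The nonempty closed set $\Gamma$ consists of the equilibria:

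$$\Gamma=\{t\mid 0\in G(t)+Q(t)\}.\tag{2}$$

Bao, Gupta, and Mordukhovich (Ref. 1) studied (1) when the base $G$ and the field $Q$ are both set-valued, as happens for set-valued variational inequalities and nondifferentiable bilevel programs. To avoid an inner semicontinuity assumption, they applied the extremal principle to the two graphs separately. Their Theorem 3.2 therefore has a feature that is invisible for single-valued bases. It supplies a multiplier system for *each* point of the set

$$W(t):=G(t)\cap(-Q(t)).\tag{3}$$

One point $w\in W(t)$ at which the system has no nonzero solution proves that $t$ is not optimal. We then say that $(G,Q)$ *rejects* $t$.

Call any pair of closed-graph mappings $G,Q:\mathbb R^d\rightrightarrows\mathbb R^n$ satisfying (2) a *description* of $\Gamma$ with $n$ *intermediate variables*. Only $\Gamma$ is prescribed, so both $n$ and the sum $G+Q$ may vary. The optimization problem does not depend on the description, but the set of rejected points does. This raises a question:

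> *Is there a description that rejects the most points, and which points does it reject?*

One might expect the answer to be M-stationarity, that is, the multiplier rule written with the basic normal cone to $\Gamma$. Indeed, coderivative calculus normally gives upper estimates of this cone (Refs. 2, 3), and the cone has well-known minimality properties (Ref. 4). Continuous single-valued bases can do no better. Set-valued bases can, and we obtain the following results.

- Every closed $\Gamma$ has a *strongest description*, which serves all problems (1) and all their feasible points simultaneously. It needs one intermediate variable. With two variables, it can be chosen convex-valued.

- Suppose that $\Gamma$ is the whole feasible set, $f$ is $C^1$, and $\Theta\neq\mathbb R^k$ is a convex cone with nonempty interior. Then the strongest description rejects $t$ exactly when a Lipschitzian descent arc in $\Gamma$ starts at $t$. This yields a characterization of the closed sets for which the conditions of Ref. 1 can be made equivalent to B-stationarity.

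- In the same setting, if $\Gamma$ is semialgebraic of dimension $m\ge2$, the equivalence with B-stationarity is achieved by a semialgebraic description with $m-1$ intermediate variables. For some bilevel programs, no semialgebraic description with fewer variables achieves it.

The closest earlier work is that of Benko and Mehlitz (Ref. 5), who compare the M-stationarity systems of a *given* model with and without its implicit variables. Here the model varies and the best one is sought.

For constraints built from finitely many polyhedra, B-stationarity is known to be expressible by a family of multiplier systems under suitable constraint qualifications. This is done by piecewise programming (Ref. 6), by Gfrerer's extended M-stationarity (Ref. 7), and by the piecewise M-stationarity of Wang and Biegler (Ref. 8). For general sets, Gfrerer (Ref. 9) strengthens M-stationarity by linearizing at the reference point. Our descriptions are fixed before the point and the objective are chosen, and they cover curved sets for which no finite list of pieces suffices.

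Levin, Kileel, and Boumal (Ref. 10) show that stationarity at a single point of a smooth parametrizing manifold can imply B-stationarity for all objectives only where the tangent cone is a subspace. Testing all intermediate points, as Ref. 1 permits, avoids this obstruction.

Section 2 collects the tools we use. Section 3 constructs the strongest description, and Section 4 identifies its conditions for smooth objectives. Section 5 treats semialgebraic constraints, and Section 6 proves the matching lower bound. Section 7 presents a bilevel program in which the required number of intermediate points depends on the number of objectives.

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\operatorname{co}$ denotes the convex hull. We write $(G,\mathbb R^n)$ for a description with $Q(t)=\mathbb R^n$ for all $t$. In this case $W=G$, and (2) means that $\operatorname{dom}G=\Gamma$.

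## 2 Tools of Variational Analysis and Semialgebraic Geometry

We follow Refs. 2 and 3. For a closed set $A$ and $\zeta\in A$, let $T(\zeta;A)$ be the *contingent cone*. Its polar is the *Fréchet normal cone* $\widehat N(\zeta;A)$. The *basic normal cone* $N(\zeta;A)$ consists of the limits of Fréchet normals at points of $A$ tending to $\zeta$. The *coderivative* of a closed-graph mapping $F$ is

$$D^*F(t,w)(w^*):=\{t^*\mid (t^*,-w^*)\in N((t,w);\operatorname{gph}F)\}.$$

We need three facts.

**(N1)** Every basic normal at $\zeta$ is a limit of proximal normals at points tending to $\zeta$. If $\nu$ is a proximal normal at $\zeta$, then $\zeta$ is the unique point of $A$ nearest to $\zeta+s\nu$ for small $s>0$ (Ref. 3, Example 6.16 and Exercise 6.18).

**(N2)** If $N(\zeta;A_1)\cap(-N(\zeta;A_2))=\{0\}$, then $N(\zeta;A_1\cap A_2)\subset N(\zeta;A_1)+N(\zeta;A_2)$ (Ref. 3, Theorem 6.42).

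**(N3)** Let $C$ be nonempty, compact, and convex. Suppose that $\min_{c\in C}\langle\nu,c\rangle\le0$ for all $\nu\in\widehat N(\zeta;A)$ and all $\zeta\in A$ near $\bar\zeta\in A$. Then some Lipschitzian arc $[0,\tau]\to A$, with $\tau>0$, starts at $\bar\zeta$ and has velocity in $C$ almost everywhere.

Fact (N3) is the weak invariance theorem (Ref. 12, Theorem 4.2.4), applied to the upper semicontinuous mapping equal to $C$ on a small open ball around $\bar\zeta$ and to $\operatorname{co}(C\cup\{0\})$ elsewhere.

A set is *semialgebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. The following standard properties can be found in Refs. 13 and 14.

**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued mapping has a semialgebraic selection on its domain.

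**(S2)** A semialgebraic set is a finite union of cylindrical $C^1$ cells. A cell of dimension $s$ is the graph of a $C^1$ semialgebraic mapping over an open set in $s$ of the coordinates, called its free coordinates. If $a$ is an initial group of coordinates, then the nonempty fibers of a cell over $a$ are connected. If the projection of the cell to the $a$-space has interior points, then all coordinates of $a$ are free.

**(S3)** Semialgebraic mappings do not increase dimension, and $\dim(\operatorname{cl}B\setminus B)<\dim B$ for $B\neq\emptyset$. A semialgebraic subset of $\mathbb R^l$ without interior is nowhere dense and has dimension less than $l$. A semialgebraic mapping on an open set is $C^1$ outside a relatively closed semialgebraic set of smaller dimension.

**(S4)** Let $B\subset\mathbb R^s\times\mathbb R^l$ be semialgebraic, with fibers $B_a$. For all $a$ outside a semialgebraic set of dimension less than $s$, one has $(\operatorname{cl}B)_a=\operatorname{cl}(B_a)$, and $B_a$ is finite if $\dim B\le s$. Both assertions follow from Hardt's triviality theorem.

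**(S5)** A semialgebraic function of $r>0$ has a limit in $[-\infty,\infty]$ as $r\downarrow0$. If the limit is zero, then its modulus is at most $r^{1/i}$ on $(0,1/i)$ for some $i\in\mathbb N$.

## 3 The Strongest Description for General MOECs

We first recall the conditions of Ref. 1. Let $\bar t$ be feasible for (1). Denote by $\mathcal M$ the set of tuples

$$\mu=(z^*,\lambda_1,\dots,\lambda_{p+q},t_0^*,\dots,t_{p+q}^*,t_\Omega^*)$$

satisfying

$$
\begin{gathered}
z^*\in N(0;\Theta),\qquad t_0^*\in D^*f(\bar t)(z^*),\qquad t_\Omega^*\in N(\bar t;\Omega),\\
(t_i^*,-\lambda_i)\in N((\bar t,0);\operatorname{epi}\varphi_i)\quad\text{for }1\le i\le p,\\
(t_i^*,-\lambda_i)\in N((\bar t,0);\operatorname{gph}\varphi_i)\quad\text{for }i>p.
\end{gathered}
$$

Put $\sigma(\mu):=t_0^*+\dots+t_{p+q}^*+t_\Omega^*$. Then $\mathcal M$ is a closed cone, $\sigma$ is linear, and neither depends on the description of $\Gamma$.

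Theorem 3.2 of Ref. 1 asserts that, if $\bar t$ is locally $(f,\Theta)$-optimal, then for every $\bar w\in W(\bar t)$ the system

$$
\begin{gathered}
\mu\in\mathcal M,\qquad t_G^*\in D^*G(\bar t,\bar w)(w^*),\qquad t_Q^*\in D^*Q(\bar t,-\bar w)(w^*),\\
\sigma(\mu)+t_G^*+t_Q^*=0
\end{gathered}\tag{4}
$$

has a nonzero solution $(\mu,w^*,t_G^*,t_Q^*)$.

**Definition 3.1 (rejection and strongest descriptions).** *A point $\bar w\in W(\bar t)$ REJECTS $\bar t$ if (4) has only the zero solution. A description rejects $\bar t$ if some $\bar w\in W(\bar t)$ does. A description of $\Gamma$ is STRONGEST if, for every problem (1) with this set $\Gamma$, it rejects every feasible point that is rejected by some description of $\Gamma$.*

Rejection is controlled by the closed cone

$$H(\bar t,\bar w):=\{\xi\mid(\xi,0)\in N((\bar t,\bar w);\operatorname{gph}W)\},$$

whose elements we call *horizontal normals*.

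**Lemma 3.2 (rejection via horizontal normals).** *If $\bar w$ rejects $\bar t$, then*

$$-\sigma(\mu)\notin H(\bar t,\bar w)\quad\text{for all }\mu\in\mathcal M\setminus\{0\}.\tag{5}$$

*The converse holds for descriptions of the form $(G,\mathbb R^n)$.*

**Proof.** We have $\operatorname{gph}W=\operatorname{gph}G\cap\operatorname{gph}(-Q)$. At $(\bar t,\bar w)$, the basic normals to the first set are the pairs $(t_G^*,-w^*)$ with $t_G^*\in D^*G(\bar t,\bar w)(w^*)$. The basic normals to the second are the pairs $(t_Q^*,w^*)$ with $t_Q^*\in D^*Q(\bar t,-\bar w)(w^*)$.

Suppose that $\bar w$ rejects $\bar t$. Taking $\mu=0$ in (4) verifies the hypothesis of (N2). Hence each horizontal normal has the form $t_G^*+t_Q^*$ with a common $w^*$, and a violation of (5) would give a nonzero solution of (4).

If $Q\equiv\mathbb R^n$, then (4) forces $w^*=0$ and $t_Q^*=0$. It reduces to $-\sigma(\mu)=t_G^*\in H(\bar t,\bar w)$, which proves the converse. $\triangle$

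Suppose that every sequence $t_j\to\bar t$ in $\Gamma$ admits points $w_j\in W(t_j)$ tending to $\bar w$. This inner semicontinuity holds when the base is single-valued and continuous. If $\xi_j\in\widehat N(t_j;\Gamma)$, then $(\xi_j,0)$ is a Fréchet normal to $\operatorname{gph}W$ at $(t_j,w_j)$, and so

$$N(\bar t;\Gamma)\subset H(\bar t,\bar w).\tag{6}$$

Thus any gain over M-stationarity requires a failure of inner semicontinuity.

The first step of the next proof takes the largest closed set whose normals satisfy a given inequality. This device is borrowed from the discriminating kernels of differential games; see Cardaliaguet (Ref. 11).

**Theorem 3.3 (existence of a strongest description).** *For every nonempty closed set $\Gamma\subset\mathbb R^d$ there is a closed-graph mapping $G_\circ:\mathbb R^d\rightrightarrows[0,1]$ with domain $\Gamma$ such that $(G_\circ,\mathbb R)$ is a strongest description of $\Gamma$.*

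**Proof.** Consider the finite unions, including the empty one, of open balls in $\mathbb R^d$ with rational centers and radii whose closures miss the origin. The sets of positive multiples of their points form a countable family $V_1,V_2,\dots$ of open cones. For each $j$, the cone

$$F_j:=\{(\xi,\eta)\in\mathbb R^d\times\mathbb R\mid \xi\in V_j,\ \|\xi\|>|\eta|\}$$

is open. Call a closed set $A\subset\Gamma\times[0,1]$ *$j$-admissible* if both of the following hold:

- $(t,\alpha)\in A$ implies $\{t\}\times[0,\alpha]\subset A$;
- $\widehat N((t,\alpha);A)\cap F_j=\emptyset$ whenever $(t,\alpha)\in A$ and $\alpha>0$.

Let $A_j$ be the closure of the union of all $j$-admissible sets. It clearly has the first property.

*Step 1: normals to $A_j$.* We claim that

$$N((t,\alpha);A_j)\cap F_j=\emptyset\quad\text{whenever }(t,\alpha)\in A_j,\ \alpha>0.\tag{7}$$

By (N1) and the openness of $F_j$, it suffices to consider a proximal normal $\nu$ at such a point $\zeta=(t,\alpha)$. Choose $s>0$ so that $\zeta$ is the unique point of $A_j$ nearest to $\zeta+s\nu$. There are $j$-admissible sets $A^i$ with $\operatorname{dist}(\zeta,A^i)\to0$. Let $\zeta_i$ be a point of $A^i$ nearest to $\zeta+s\nu$. Then $\zeta_i\in A_j$ and

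$$\limsup_i\|\zeta+s\nu-\zeta_i\|\le s\|\nu\|,$$

so $\zeta_i\to\zeta$ by uniqueness. The vectors $(\zeta+s\nu-\zeta_i)/s$ belong to $\widehat N(\zeta_i;A^i)$, lie outside $F_j$ for large $i$, and converge to $\nu$. Hence $\nu\notin F_j$.

*Step 2: the description.* Put $a_j:=4^{-j}$ and define

$$G_\circ(t):=\{0\}\cup\bigcup_{j\in\mathbb N}\{a_j(1+\alpha)\mid(t,\alpha)\in A_j\}\quad\text{for }t\in\Gamma,$$

with $G_\circ(t):=\emptyset$ otherwise. The intervals $[a_j,2a_j]$ are disjoint and accumulate only at $0$, so the graph is closed. Near $(t,a_j(1+\alpha))$, it is obtained from $A_j$ by an affine change of the last coordinate. Thus (7) gives

$$D^*G_\circ(t,a_j(1+\alpha))(0)\cap V_j=\emptyset\quad\text{whenever }(t,\alpha)\in A_j,\ \alpha>0.\tag{8}$$

*Step 3: comparison with an arbitrary description.* Fix a problem (1), and suppose that an intermediate point $\bar w$ of some description rejects $\bar t$. Let $W$ and $H=H(\bar t,\bar w)$ belong to that description. By (5), the compact set

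$$\{-\sigma(\mu)\mid\mu\in\mathcal M,\ \|\mu\|=1\}$$

misses the closed cone $H$. Cover it by finitely many rational balls whose closures miss $H$. This gives an index $j$ such that

$$-\sigma(\mathcal M\setminus\{0\})\subset V_j,\qquad (\operatorname{cl}V_j)\cap H\subset\{0\}.\tag{9}$$

Let $\rho(t,w):=\|t-\bar t\|^2+\|w-\bar w\|^2$. For $0<\varepsilon\le1$, the set

$$A^\varepsilon:=\{(t,\alpha)\mid 0\le\alpha\le\varepsilon^2-\rho(t,w)\ \text{ for some }w\in W(t)\}$$

is compact, contains $(\bar t,\varepsilon^2)$, and has the first admissibility property. We show that it has the second when $\varepsilon$ is small.

Take $(t,\alpha)\in A^\varepsilon$ with $\alpha>0$, together with a corresponding $w$. The smooth mapping

$$(t',w')\mapsto\big(t',\ \alpha+\rho(t,w)-\rho(t',w')\big)$$

sends $(t,w)$ to $(t,\alpha)$ and sends nearby points of $\operatorname{gph}W$ into $A^\varepsilon$. Consequently, every $(\xi,\eta)\in\widehat N((t,\alpha);A^\varepsilon)$ satisfies

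$$\big(\xi-2\eta(t-\bar t),\ -2\eta(w-\bar w)\big)\in\widehat N((t,w);\operatorname{gph}W).\tag{10}$$

If admissibility failed along a sequence $\varepsilon\downarrow0$, we could choose such normals with $\xi\in V_j$ and $\|\xi\|=1>|\eta|$. Since $\rho(t,w)\le\varepsilon^2$, passing to a subsequential limit in (10) would give a unit vector in $(\operatorname{cl}V_j)\cap H$. This contradicts (9).

Hence $(\bar t,\varepsilon^2)\in A_j$ for small $\varepsilon$. By (8), (9), and Lemma 3.2, the point $a_j(1+\varepsilon^2)\in G_\circ(\bar t)$ rejects $\bar t$. $\triangle$

This is an existence result, and we do not claim that $G_\circ$ is easy to compute. Its strength does not depend on having disconnected values or non-Lipschitzian terms.

**Corollary 3.4 (convex-valued and Lipschitz-like versions).** *Every nonempty closed set $\Gamma\subset\mathbb R^d$ has*

**(i)** *a strongest description $(\widetilde G,\mathbb R^2)$ in which $\widetilde G$ has compact convex values;*

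**(ii)** *a strongest description with $d+1$ intermediate variables in which both terms are Lipschitz-like around every point of their graphs.*

**Proof.** (i) Let $\pi(\theta):=(\theta,\theta^2)$, and put

$$\widetilde G(t):=\operatorname{co}\pi\big(G_\circ(t)\cup\{a_j,3a_j\mid j\in\mathbb N\}\big)\quad\text{for }t\in\Gamma,$$

with empty values elsewhere. By Carathéodory's theorem, the values are compact and the graph is closed.

Fix $j$. The line through $\pi(a_j)$ and $\pi(3a_j)$ meets $\widetilde G(t)$ exactly in the chord joining these points. The part of $\widetilde G(t)$ on or below this line is therefore the convex hull of the generating points with parameters in $[a_j,3a_j]$. These parameters form an interval starting at $a_j$, possibly degenerate, together with $3a_j$. Hence the points of $\widetilde G(t)$ strictly below the line are

$$\Psi(\theta,s):=(1-s)\pi(\theta)+s\pi(3a_j),\qquad \theta\in G_\circ(t)\cap(a_j,3a_j),\quad 0\le s<1.$$

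The identity

$$\Psi(\theta,s)-\pi(3a_j)=(1-s)(\theta-3a_j)\,(1,\theta+3a_j)$$

shows that $\Psi$ is a diffeomorphism from $\{\theta<3a_j,\ s<1\}$ onto an open set.

Let $\bar\theta\in G_\circ(\bar t)\cap(a_j,2a_j]$. Near $(\bar t,\pi(\bar\theta))$, the graph of $\widetilde G$ is the image of $\operatorname{gph}G_\circ\times\mathbb R_+$ under a diffeomorphism acting only on the intermediate variables. Thus the horizontal normals at $\pi(\bar\theta)$ and at $\bar\theta$ coincide. The rejecting points found in Step 3 are of this kind, so Lemma 3.2 proves (i).

(ii) Take $G(t):=\{t\}\times\mathbb R$ and $Q(t):=-\operatorname{gph}G_\circ$. Both are Lipschitz-like, and the intermediate points are $(\bar t,\bar w)$ with $\bar w\in G_\circ(\bar t)$. In (4), the inclusion for $G$ means $w^*=(t_G^*,0)$. The inclusion for $Q$ means $t_Q^*=0$ and $w^*\in N((\bar t,\bar w);\operatorname{gph}G_\circ)$. So (4) is equivalent to the system for $(G_\circ,\mathbb R)$. $\triangle$

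## 4 MOECs with Smooth Objectives

From now on we consider the problem

$$\text{minimize }f(t)\quad\text{subject to }t\in\Gamma,\tag{11}$$

where $f:\mathbb R^d\to\mathbb R^k$ is $C^1$ and $\Theta\ne\mathbb R^k$ is a closed convex cone with nonempty interior. The choice $\Theta=\mathbb R^k_-$ gives weak Pareto optimality. The other constraints of (1) may be included in $\Gamma$, since they define a closed set.

The *descent directions* at $\bar t$ form the open convex cone

$$\mathcal D:=\{v\mid\nabla f(\bar t)v\in\operatorname{int}\Theta\}.$$

Condition (5) now reads

$$-\nabla f(\bar t)^*z^*\notin H(\bar t,\bar w)\quad\text{for all }z^*\in N(0;\Theta)\setminus\{0\}.\tag{12}$$

Note also that

$$\langle-\nabla f(\bar t)^*z^*,v\rangle>0\quad\text{for all }v\in\mathcal D,\ z^*\in N(0;\Theta)\setminus\{0\}.\tag{13}$$

**Definition 4.1 (descent arcs and exact descriptions).** *A DESCENT ARC from $\bar t$ is a Lipschitzian mapping $\gamma:[0,\tau]\to\Gamma$, with $\tau>0$ and $\gamma(0)=\bar t$, whose velocity lies almost everywhere in a compact subset of $\mathcal D$. The point $\bar t$ is B-STATIONARY if $T(\bar t;\Gamma)\cap\mathcal D=\emptyset$. A description is EXACT if, for every problem (11), it rejects precisely the points of $\Gamma$ that are not B-stationary.*

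The compact set of velocities can be taken convex, and it then contains all difference quotients of $\gamma$. In particular, no descent arc starts at a B-stationary point.

**Theorem 4.2 (points rejected by the strongest description).** *For problem (11) with $\Gamma$ closed and $\bar t\in\Gamma$, the following are equivalent:*

**(a)** *some description of $\Gamma$ rejects $\bar t$;*

**(b)** *the description $(G_\circ,\mathbb R)$ rejects $\bar t$;*

**(c)** *there is a descent arc from $\bar t$.*

*Moreover, if an intermediate point $\bar w$ of any description rejects $\bar t$, then some Lipschitzian arc $(\gamma(\cdot),w(\cdot))$ in $\operatorname{gph}W$ starts at $(\bar t,\bar w)$ and has a descent arc $\gamma$ as its first component.*

**Proof.** Theorem 3.3 gives (a)$\Leftrightarrow$(b). We next prove the last assertion, which gives (a)$\Rightarrow$(c).

Let $\bar w$ reject $\bar t$, so that (12) holds. If $\mathcal D$ were empty, separating the range of $\nabla f(\bar t)$ from $\operatorname{int}\Theta$ would give a nonzero $z^*\in N(0;\Theta)$ with $\nabla f(\bar t)^*z^*=0$, contrary to (12). Thus $\mathcal D\ne\emptyset$. Fix $z_0\in\operatorname{int}\Theta$ and put

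$$C:=\{(v,e)\in\mathbb R^d\times\mathbb R^n\mid\nabla f(\bar t)v\in z_0+\Theta\},\qquad C_i:=C\cap i\mathbb B.$$

Then $C\subset\mathcal D\times\mathbb R^n$, and each $v\in\mathcal D$ has a positive multiple that is the first component of a point of $C$. For large $i$, the set $C_i$ is nonempty, compact, and convex.

We claim that, for some such $i$,

$$\min_{c\in C_i}\langle\nu,c\rangle\le0$$

for every Fréchet normal $\nu$ to $\operatorname{gph}W$ at every point within distance $1/i$ of $(\bar t,\bar w)$. Otherwise, a subsequence of violating unit normals converges to a unit vector

$$(\xi,\eta)\in N((\bar t,\bar w);\operatorname{gph}W)$$

that is nonnegative on $C$. Since $e$ is unrestricted, $\eta=0$. Hence $\xi$ is a unit horizontal normal, and $\langle\xi,v\rangle\ge0$ on $\mathcal D$.

The subspace $\{(\nabla f(\bar t)v,\langle\xi,v\rangle)\mid v\in\mathbb R^d\}$ therefore misses $\operatorname{int}\Theta\times(-\infty,0)$. Separation gives $(z^*,\beta)\ne0$ with

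$$z^*\in N(0;\Theta),\qquad\beta\ge0,\qquad-\nabla f(\bar t)^*z^*=\beta\xi.$$

By (12), $z^*=0$, and then $\beta=0$. This contradiction proves the claim. Applying (N3) to $\operatorname{gph}W$ and $C_i$ gives the required arc.

To prove (c)$\Rightarrow$(a), let $\gamma$ be a descent arc with velocities in a compact convex set $K\subset\mathcal D$. Define a description $(G,\mathbb R)$ by

$$\operatorname{gph}G:=(\Gamma\times\{-1\})\cup\{(\gamma(s),s)\mid0\le s\le\tau\}.$$

At each point $(\gamma(s),s)$ with $s<\tau$, forward difference quotients produce a contingent vector $(v,1)$ with $v\in K$. Every Fréchet normal $(\xi,\eta)$ there satisfies

$$\min_{v\in K}\langle\xi,v\rangle+\eta\le0.$$

Passing to the limit gives $\min_{v\in K}\langle\xi,v\rangle\le0$ for all $\xi\in H(\bar t,0)$. By (13), condition (12) holds, so the intermediate point $0$ rejects $\bar t$. $\triangle$

Thus no description rejects a B-stationary point. We can now say when this bound is attained.

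**Corollary 4.3 (sets admitting an exact description).** *A nonempty closed set $\Gamma\subset\mathbb R^d$ has an exact description if and only if the following holds: for all $t\in\Gamma$, $v\in T(t;\Gamma)$, and $\varepsilon>0$, some Lipschitzian arc $\gamma:[0,\tau]\to\Gamma$, with $\tau>0$, satisfies*

$$\gamma(0)=t,\qquad\|\dot\gamma(s)-v\|\le\varepsilon\quad\text{a.e.}$$

*In that case $(G_\circ,\mathbb R)$ is exact.*

**Proof.** Suppose that the arcs exist. If $v\in T(t;\Gamma)\cap\mathcal D$, then a small $\varepsilon$ gives a descent arc. Hence $(G_\circ,\mathbb R)$ is exact by Theorem 4.2.

Conversely, suppose that an exact description exists. For $v=0$ a constant arc suffices. For $v\ne0$, let $f$ be the identity and put

$$\Theta:=\{\lambda(v+e)\mid\lambda\ge0,\ e\perp v,\ \|e\|\le\varepsilon\}.$$

The point $t$ is not B-stationary, so Theorem 4.2 provides a descent arc $\gamma$. The function $s\mapsto\langle\gamma(s)-t,v\rangle/\|v\|^2$ is increasing and bi-Lipschitzian. Taking it as a new parameter gives the required arc. $\triangle$

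The condition holds when $\Gamma$ is the graph of a locally Lipschitzian solution map $S$ that is semismooth in the sense of Ref. 15. Indeed, the contingent vectors are then $(h,S'(x;h))$, and semismoothness makes the derivative of $s\mapsto S(x+sh)$, wherever it exists, tend to $S'(x;h)$ as $s\downarrow0$.

Lipschitz continuity alone is not enough. Let $S(x)=x^2\sin(1/x)$ with $S(0)=0$, and take $f(x,y)=y+x/2$ and $\Theta=\mathbb R_-$. At the origin, $(-1,0)$ is a contingent descent direction. A descent arc would make $S(x)+x/2$ monotone on one side of $0$, whereas its derivative at $\pm1/(i\pi)$ is $1/2-(-1)^i$. Hence *no* description rejects the origin.

## 5 Exact Descriptions of Semialgebraic Constraints

The mapping $G_\circ$ uses infinitely many separate intervals. For semialgebraic $\Gamma$, it is natural to ask for an exact description given by finitely many polynomial conditions.

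We first prove a regularity lemma. It is a weak form of the Puiseux theorem with parameters (Pawłucki, Ref. 16), and we include a direct argument.

**Lemma 5.1 (generic regularity at the boundary).** *Let $P\subset\mathbb R^l$ be open and semialgebraic, let $\delta$ be a bounded semialgebraic mapping on $P\times(0,\infty)$, and put $\delta_0(c):=\lim_{r\downarrow0}\delta(c,r)$. Call a point of $P$ GOOD if it has an open neighborhood $O\subset P$ such that $\delta_0$ is continuous on $O$, the mapping $\delta$ is $C^1$ on $O\times(0,\varepsilon)$ for some $\varepsilon>0$, and*

$$g(c,r):=\|\delta(c,r)-\delta_0(c)\|+r\|\nabla\delta(c,r)\|\to0\quad\text{as }r\downarrow0,\tag{14}$$

*uniformly on $O$. Then the good points form an open semialgebraic set whose complement in $P$ has dimension less than $l$.*

**Proof.** The good set is open, and it is semialgebraic by (S1). By (S3), it suffices to find a good point in an arbitrary open ball $O\subset P$, which we may shrink repeatedly.

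We use the following observation. If a semialgebraic property of $(c,r)$ holds, for each $c\in O$, for all sufficiently small $r>0$, then it holds on $O'\times(0,\varepsilon)$ for some smaller ball $O'$ and some $\varepsilon>0$. Indeed, the semialgebraic sets of those $c$ for which it holds on $(0,1/i)$ cover $O$. One of them has interior points by (S3) and Baire's theorem.

By (S3), (S4), and this observation, we may assume that $\delta_0$ is continuous on $O$ and that $\delta$ is $C^1$ on $O\times(0,\varepsilon)$. For fixed $c$, every entry of $r\nabla\delta(c,r)$ has a limit by (S5). For derivatives in $r$, the limit is zero, since otherwise integration would contradict boundedness.

Suppose that an entry $r\,\partial\delta_j/\partial c_i$ had a nonzero limit for all $c$ in a ball. The observation would give $|\partial\delta_j/\partial c_i|\ge r^{-1/2}$ on a set $O'\times(0,\varepsilon')$. This contradicts boundedness by the mean value theorem. After shrinking $O$, we therefore have $g(c,r)\to0$ for every $c\in O$.

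By (S5), each $c\in O$ has an index $i$ such that $g(c,r)\le r^{1/i}$ on $(0,1/i)$. Baire's theorem gives a single index on a smaller ball, and this proves (14). $\triangle$

**Theorem 5.2 (exact semialgebraic descriptions).** *Let $\Gamma\subset\mathbb R^d$ be a nonempty closed semialgebraic set of dimension $m$, and let $n:=\max\{1,m-1\}$. There is a semialgebraic mapping $G:\mathbb R^d\rightrightarrows\mathbb R^n$ with closed graph, bounded range, and domain $\Gamma$ that has the following property: for every $t\in\Gamma$ and $v\in T(t;\Gamma)$, some $w\in G(t)$ satisfies*

$$\langle\xi,v\rangle\le0\quad\text{for all }\xi\in D^*G(t,w)(0).\tag{15}$$

*In particular, $(G,\mathbb R^n)$ is an exact description of $\Gamma$.*

**Proof.** The last assertion follows from (15), (13), Lemma 3.2, and Theorem 4.2.

Call a closed semialgebraic set $Z\subset\Gamma\times[-1,1]^n$ a *sheet*. Say that $Z$ *carries* $(t,v)$ if, at some point $(t,w)\in Z$, all basic normals of the form $(\xi,0)$ satisfy $\langle\xi,v\rangle\le0$. It suffices to find finitely many sheets that carry all pairs $(t,v)$ with $v\in T(t;\Gamma)$. Indeed, we can then translate the $i$th sheet by $3i$ in the first intermediate coordinate and take the union of the translated sheets with $\Gamma\times\{0\}$ as $\operatorname{gph}G$.

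*Step 1: reduction to a cell.* We show by induction on $s$ that, for each semialgebraic $\Sigma\subset\Gamma$ of dimension $s$, finitely many sheets carry all pairs with $t\in\Sigma$. We may discard finitely many semialgebraic subsets of $\Sigma$ of smaller dimension; for $s=0$, these are empty. By (S2), after a permutation of coordinates, we may assume that

$$\Sigma=\{(a,h(a))\mid a\in U\},$$

where $U\subset\mathbb R^s$ is open and $h:U\to\mathbb R^{d-s}$ is semialgebraic and $C^1$.

Near each point of $\Sigma$, the closure of $\Sigma$ coincides with the manifold $\Sigma$. Hence the sheet $(\operatorname{cl}\Sigma)\times\{0\}$ carries all pairs with $v$ tangent to $\Sigma$.

*Step 2: the remaining directions.* Introduce polar coordinates transversal to $\Sigma$:

$$
\begin{aligned}
B&:=\{(a,e,r)\mid a\in U,\ \|e\|=1,\ r>0,\ (a,h(a)+re)\in\Gamma\},\\
E&:=\{(a,e)\mid a\in U,\ (e,0)\in\operatorname{cl}(B_a)\}.
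\end{aligned}
$$

The set $B$ is in semialgebraic bijection with a subset of $\Gamma$, and $E\times\{0\}\subset\operatorname{cl}B\setminus B$. Thus

$$\dim E\le m-1.\tag{16}$$

By (S4), we need only consider points $t=(a,h(a))$ for which $(\operatorname{cl}B)_a=\operatorname{cl}(B_a)$. Let $v=(v_1,v_2)\in T(t;\Gamma)$ not be tangent to $\Sigma$. Choose $t_i\in\Gamma$ and $\tau_i\downarrow0$ with $(t_i-t)/\tau_i\to v$. For large $i$ we can write $t_i=(a_i,h(a_i)+r_ie_i)$ with $(a_i,e_i,r_i)\in B$, and

$$r_ie_i/\tau_i\to v_2-\nabla h(a)v_1\ne0.$$

Hence $(a_i,e_i,r_i)$ converges to a point $(a,e,0)$, and

$$v=(v_1,\nabla h(a)v_1+\beta e)\quad\text{with }\beta>0,\ (a,e)\in E.\tag{17}$$

*Step 3: families of feasible arcs.* For $(a,e)\in E$ and $r>0$, select semialgebraically a point $\delta(a,e,r)$ nearest to $e$ in the compact set $\{e'\mid(a,e',r)\in B\}$. Put $\delta(a,e,r):=0$ if this set is empty. By the definition of $E$, the function $\|\delta(a,e,r)-e\|$ tends to zero along a sequence $r\downarrow0$. By (S5), it tends to zero as $r\downarrow0$.

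Decompose $E$ into cells, with $a$ as the initial group of coordinates. If a cell projects onto a subset of $U$ without interior, discard the corresponding points of $\Sigma$. Every other cell has the form

$$\{(a,e(a,\theta))\mid(a,\theta)\in P\},\tag{18}$$

where $P\subset\mathbb R^{s+j}$ is open and $\theta\in[-1,1]^j$ consists of $j$ coordinates of $e$. By (16), $j\le m-1-s\le n$.

Apply Lemma 5.1 to

$$\delta(a,\theta,r):=\delta(a,e(a,\theta),r),\qquad\text{for which }\delta_0=e.$$

The points that are not good give a subset of the cell of smaller dimension, and we decompose that subset again. This process terminates. Over the points of $\Sigma$ that remain, $E$ is then covered by finitely many sets (18) in which every point of $P$ is good.

*Step 4: the sheets.* For each of these sets, define

$$\Phi(a,\theta,r):=\big(a,\ h(a)+r\delta(a,\theta,r),\ \theta\big),$$

where the last component is padded with zeros to lie in $\mathbb R^n$. Let $Z$ be the closure of the set of points $\Phi(a,\theta,r)$ with $(a,\theta)\in P$, $r>0$, and $\delta(a,\theta,r)\ne0$. Since $\Gamma$ is closed, $Z$ is a sheet.

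Fix $(\bar a,\bar\theta)\in P$ and put $t=(\bar a,h(\bar a))$. Let $v$ be given by (17) at this point, with $e=e(\bar a,\bar\theta)$. We show that $Z$ carries $(t,v)$.

Take $O$ and $\varepsilon$ from Lemma 5.1, with $\varepsilon$ so small that $\delta\ne0$ on $O\times(0,\varepsilon)$. Extend $\Phi$ continuously to $r=0$. The parameters of a generating point $(a,b,\theta)$ of $Z$ are recovered continuously from that point, because $r=\|b-h(a)\|$. It follows that, near $(t,\bar\theta)$, the set $Z$ coincides with $\Phi(O\times[0,\varepsilon))$, and that $\Phi$ has a continuous inverse there.

The one-sided derivative of $\Phi$ in the direction $(v_1,0,\beta)$ is contingent to $Z$. For $r>0$, it equals

$$\big(v_1,\ \nabla h(a)v_1+\beta\delta+r\nabla\delta\,(v_1,0,\beta),\ 0\big).$$

For $r=0$, it equals $(v_1,\nabla h(a)v_1+\beta e(a,\theta),0)$. By (14), these vectors tend to $(v,0)$ as $(a,\theta,r)\to(\bar a,\bar\theta,0)$.

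Fréchet normals have nonpositive inner products with contingent vectors. In the limit, every $(\xi,\eta)\in N((t,\bar\theta);Z)$ therefore satisfies $\langle\xi,v\rangle\le0$. Thus $Z$ carries $(t,v)$, and the induction is complete. $\triangle$

## 6 A Lower Bound from Bilevel Programming

We now show that the number of variables in Theorem 5.2 is optimal for $m\ge2$. Let $S:\mathbb R^m\to\mathbb R^l$ be Lipschitzian, positively homogeneous, and $C^1$ away from the origin. Consider the bilevel programs

$$
\begin{aligned}
&\text{minimize}&&\big(-\langle\xi_1,(x,y)\rangle,\dots,-\langle\xi_k,(x,y)\rangle\big)\\
&\text{subject to}&&y\in\operatorname*{argmin}_{u}\ \tfrac12\|u-S(x)\|^2,
\end{aligned}\tag{19}
$$

with $\Theta=\mathbb R^k_-$. Their feasible set is the closed cone $\Gamma=\operatorname{gph}S$. Put

$$\psi_\xi(x):=\langle\xi,(x,S(x))\rangle.$$

The origin fails to be B-stationary exactly when all the functions $\psi_{\xi_i}$ are positive at some unit vector.

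Given a description of $\Gamma$ and $w\in W(0)$, let $L(w)$ be the set of limits of $x_i/\|x_i\|$ along sequences

$$(x_i,y_i,w_i)\to(0,0,w),\qquad(x_i,y_i,w_i)\in\operatorname{gph}W,\quad x_i\ne0.$$

This is a closed subset of the unit sphere. The mapping $L$ is semialgebraic if the description is.

**Lemma 6.1 (directions at a rejecting point).** *Suppose that $w$ rejects the origin in (19). Then:*

**(i)** *$L(w)$ contains a point at which all the functions $\psi_{\xi_i}$ are positive;*

**(ii)** *$\nabla\psi_\xi(\omega)\ne0$ for all $\omega\in L(w)$ and $\xi\in\operatorname{co}\{\xi_1,\dots,\xi_k\}$.*

**Proof.** Take the arc $(\gamma(\cdot),w(\cdot))$ from Theorem 4.2. A cluster point of $\gamma(s)/s$ as $s\downarrow0$ belongs to $\Gamma\cap\mathcal D$. It has the form $(x,S(x))$ with $x\ne0$, and $x/\|x\|$ is the point required in (i).

For (ii), suppose that $\nabla\psi_\xi(\omega)=0$. Then $\xi=(-\nabla S(\omega)^*y^*,y^*)$ for some $y^*$. Along a sequence defining $\omega\in L(w)$, the vectors

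$$\big(-\nabla S(x_i)^*y^*,\ y^*,\ 0\big)$$

are Fréchet normals to $\Gamma\times\mathbb R^n$, and hence to its subset $\operatorname{gph}W$. By homogeneity they converge to $(\xi,0)$. Thus $\xi\in H(0,w)$, contrary to (12). $\triangle$

**Theorem 6.2 (sharpness of the number of variables).** *Let $m\ge2$, let $\kappa(\omega)$ list all monomials of degree at most three in $\omega\in\mathbb R^m$, and put*

$$S(x):=\|x\|\,\kappa(x/\|x\|),\qquad S(0):=0.$$

*Then $\Gamma=\operatorname{gph}S$ is a closed semialgebraic set of dimension $m$. Suppose that a semialgebraic description of $\Gamma$ rejects the origin in every problem (19) with $k=1$ in which the origin is not B-stationary. Then $\dim W(0)\ge m-1$. In particular, the description has at least $m-1$ intermediate variables.*

**Proof.** The mapping $S$ is semialgebraic, continuous, and smooth with bounded derivative away from the origin. So it has the properties assumed above, and its graph has dimension $m$.

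Fix a unit vector $a$ and numbers $0<\beta<\alpha<1$. By the choice of $\kappa$, there is $\xi$ such that

$$\psi_\xi(\omega)=(\langle a,\omega\rangle-\alpha)(\langle a,\omega\rangle-\beta)^2\quad\text{for }\|\omega\|=1.$$

Since $\psi_\xi(a)>0$, some $w\in W(0)$ rejects the origin for this objective.

At unit vectors with $\langle a,\omega\rangle=\beta$, both the value of $\psi_\xi$ and its derivative along the sphere vanish. By homogeneity, its full gradient vanishes there. Lemma 6.1 shows that $L(w)$ meets $\{\langle a,\cdot\rangle>\alpha\}$ and misses $\{\langle a,\cdot\rangle=\beta\}$. Since $a$ and $\beta$ are arbitrary,

$$\text{every open spherical cap contains a component of some set }L(w).\tag{20}$$

Decompose $\operatorname{gph}L$ into cells, with $w$ as the initial group of coordinates. For each cell, choose a semialgebraic selection of its fibers. Let $\Pi$ be the union of the ranges of these finitely many selections. Then $\Pi$ is semialgebraic and $\dim\Pi\le\dim W(0)$.

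The fibers of cells are connected, so $\Pi$ meets every component of every $L(w)$. By (20), $\Pi$ is dense in the unit sphere. Hence $\dim\Pi=m-1$ by (S3). $\triangle$

For $m\ge3$, this set $\Gamma$ has an exact description with one intermediate variable by Theorems 3.3 and 5.2, but no such description is semialgebraic.

## 7 Illustrative Example

We close with a simple constraint for which the cost of exactness depends on the number of objectives.

**Example 7.1 (one, two, and many objectives).** Consider (19) with $S(x)=\|x\|$ on $\mathbb R^m$, where $m\ge2$. The lower-level optimality condition is the equation $0=y-\|x\|$, which has a continuous single-valued base. Direct calculation gives

$$
\begin{aligned}
\widehat N(0;\Gamma)&=\{(x^*,y^*)\mid y^*\le-\|x^*\|\},\\
N(0;\Gamma)&=\widehat N(0;\Gamma)\cup\{\lambda(-\omega,1)\mid\lambda>0,\ \|\omega\|=1\}.
\end{aligned}
$$

By (6), this description does not reject the origin for the objective $x_1-y$. Yet the origin is a global *maximizer* of that objective on $\Gamma$ and is not B-stationary.

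*With one objective, three intermediate points suffice.* Let $e_1$ be the first coordinate vector and $R_\pm:=\mathbb R_+(\pm e_1,1)$. Define $(G,\mathbb R)$ by

$$\operatorname{gph}G:=(\Gamma\times\{0\})\cup(R_+\times\{1\})\cup(R_-\times\{-1\}).$$

Let $f$ be a scalar $C^1$ objective. Away from the origin, $\Gamma$ is a smooth manifold, and $w=0$ rejects every point that is not B-stationary. At the origin, suppose that $\xi:=-\nabla f(0)\notin\widehat N(0;\Gamma)$. Either $w=0$ rejects the origin, or $\xi=\lambda(-\omega,1)$ with $\lambda>0$. In the second case,

$$\langle\xi,(\pm e_1,1)\rangle=\lambda(1\mp\omega_1)$$

is positive for at least one sign, and the corresponding point $w=\pm1$ rejects the origin.

*With two objectives, infinitely many intermediate points are needed.* Take any description, semialgebraic or not, that rejects the origin whenever it is not B-stationary in (19) with $k=2$. For distinct unit vectors $a,b$ and $0<\varepsilon<1-\langle a,b\rangle$, put

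$$\xi_1:=(a,\varepsilon-1),\qquad\xi_2:=(-b,1)-\xi_1.$$

Both $\psi_{\xi_1}(a)$ and $\psi_{\xi_2}(a)$ are positive, while $\nabla\psi_{\xi_1+\xi_2}(b)=0$. By Lemma 6.1, some $L(w)$ meets $\{\langle a,\cdot\rangle>1-\varepsilon\}$ and does not contain $b$.

If $W(0)$ were finite, letting $\varepsilon\downarrow0$ would give a point $w$ with $a\in L(w)$ and $b\notin L(w)$. Finitely many sets would then distinguish all points of the sphere, which is impossible.

*With $m+1$ objectives, a semialgebraic description needs $\dim W(0)\ge m-1$.* Suppose that such a description rejects the origin whenever it is not B-stationary in (19) with $k=m+1$. Fix a unit vector $a$ and $0<\varepsilon<1$. The vectors

$$\frac{(-\omega,1)}{1-\langle a,\omega\rangle},\qquad\|\omega\|=1,\quad\|\omega-a\|\ge\varepsilon,$$

form a bounded subset of the $m$-dimensional hyperplane $\{\xi\mid\psi_\xi(a)=1\}$. Enclose them in a simplex in this hyperplane, with vertices $\xi_1,\dots,\xi_{m+1}$.

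For these objectives, some $w$ rejects the origin. Lemma 6.1 shows that $L(w)$ is nonempty and lies within distance $\varepsilon$ of $a$. Thus (20) holds, and the proof of Theorem 6.2 gives $\dim W(0)\ge m-1$. Theorem 5.2 shows that this bound is attained. We have not determined the least dimension of $W(0)$ in this example for $2\le k\le m$.
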